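\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb R}
\def\XX{\mathbb X}
\def\YY{\mathbb Y}
\def\BB{\mathbb B}
\def\EE{\mathbb E}
\def\cE{\mathcal E}
\def\cM{\mathcal M}
\def\ls{\lesssim}
\def\gs{\gtrsim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Singular values determine the degree of approximation\\ by non-symmetric networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a bounded kernel on the product of two arbitrary sets. We determine how accurately the networks $\sum a_jG(\cdot,y_j)$ with $\sum|a_j|\le1$ can be reduced to $M$ terms. The answer is the $M$-th singular value of $G$, maximized over measures on the two domains. In $L^p$, $2\le p<\infty$, this holds for every kernel, up to constant factors and a change of $M$ by an arbitrarily small proportion. In the uniform norm it holds for all kernels that are H\"older continuous on a finite dimensional space or have finite pseudo-dimension, at the cost of the square root of a logarithm. This factor cannot be removed. It follows that such a kernel and its transpose have the same rate of uniform approximation, even when the two domains have different dimensions. We also prove a converse theorem for networks with free centers, give a formula for the rate in terms of determinants, and show that on Hilbert balls the resulting $L^2$ estimates are attained with fixed centers.
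\end{abstract}

\section{Introduction}\label{sec:intro}

The question and the earlier work are described in Section~\ref{sec:gen}. Section~\ref{sec:tech} explains the answer through examples, and Section~\ref{sec:outline} gives the plan of the paper.

\subsection{General introduction}\label{sec:gen}

A kernel based network is a function $x\mapsto\sum_{j=1}^Ma_jG(x,y_j)$. In neural networks, transfer learning and imaging, the argument $x$ and the centers $y_j$ lie in different sets $\XX$ and $\YY$. Symmetry and positive definiteness of $G$ then have no meaning.

Mhaskar \cite{M23} began a general theory for such kernels. His estimates, like many others in the subject, have two steps. The target is first replaced by a function $\int G(\cdot,y)\,d\tau(y)$ in the native space of $G$, with control on the total variation of $\tau$. This integral is then replaced by a sum of $M$ terms. The accuracy of the second step is a property of the kernel alone. In \cite{M23} it is estimated by Hoeffding's inequality, which gives $(\log M/M)^{1/2}$ for every H\"older continuous kernel. That paper mentions the singular value decomposition as a natural tool. It ends by asking for constants that are polynomial in the dimension, for constructive methods of the same power, and for a theory of general dictionaries.

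The rate $M^{-1/2}$ goes back to Maurey \cite{Pi} and Barron \cite{Ba}. Faster rates are known under various sufficient conditions, such as small covering numbers \cite{Mak} or smoothness of the kernel \cite{M20,SX}. For ReLU$^r$ networks with integer $r$, Siegel \cite{Si} obtained the sharp uniform rate. In Hilbert spaces, Li and Siegel \cite{LS} bound the error by the entropy numbers of the native ball. Singular values are known to govern a different problem, the $L^2$ approximation of the image of an $L^2$ ball, with both measures fixed \cite{Bach,DKU}. They also give estimates for linear methods and for low rank approximation of the kernel \cite{Te,Ul,Sk}, where in general a power of $M$ is lost in the uniform norm.

In this paper we ask what determines the accuracy of the second step for an arbitrary kernel. Our contributions are the following.
\begin{itemize}
\item We prove matching upper and lower estimates in terms of the singular values of $G$, maximized over measures. No symmetry, smoothness or particular rate of decay is assumed.
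\item We deduce that inputs and centers can be interchanged. Approximation on $\XX$ with centers in $\YY$ has the same rate as approximation on $\YY$ with centers in $\XX$.
\item The constants are absolute in $L^2$. In the uniform norm they grow like the square root of the input dimension.
\item On any Hilbert ball, an $L^2$ estimate obtained by the two step method is attained, up to a logarithmic factor, by a linear method with centers independent of the target.
\end{itemize}

\subsection{Technical introduction}\label{sec:tech}

The easiest form of the result to remember uses determinants. Let $|G|\le 1$ and
\begin{equation}\label{eq:Delta}
\Delta_M(G)=\frac1M\,\sup_{x_i\in\XX,\ y_j\in\YY}\Big|\det\big[G(x_i,y_j)\big]_{i,j=1}^M\Big|^{1/M}.
\end{equation}
Under a weak condition of finite dimensionality, we show that the native ball can be approximated uniformly at the rate $M^{-s}$ if and only if $\Delta_M(G)$ decays at this rate. Both statements are understood up to powers of $\log M$.

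Hadamard's inequality gives $\Delta_M\le M^{-1/2}$, which is the Monte Carlo rate. For the kernel $\mathbf 1_{\{x\ge y\}}$ on $[0,1]^2$ every minor is $0$ or $\pm1$. So $\Delta_M=1/M$, the familiar rate for step functions with free knots.

Suppose next that $G$ is H\"older continuous of order $\alpha$ in $x\in[0,1]^q$. Subtracting nearby rows before using Hadamard's inequality, as Fredholm did \cite{Fr}, gives $\Delta_M=O(M^{-1/2-\alpha/q})$. If $G$ is instead H\"older continuous in $y\in[0,1]^d$, one subtracts columns and obtains $d$ in place of $q$. These two hypotheses play very different roles in the usual proofs, but a determinant cannot tell them apart.

The sharper form of the result uses singular values. Those for one fixed pair of measures are not enough, because the native space contains networks whose centers crowd into a set of small measure. Taking the supremum over measures is the only correction needed.

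The closest earlier work is in discrepancy theory. The hereditary discrepancy of a matrix is determined up to logarithms by its minors \cite{LSV,Mat13}, and also by its weighted trace norms \cite{MNT}. Discrepancy bounds are converted into sparse approximations with equal weights in \cite{DNTT,RR}. For equal weights, where the error cannot decay faster than $1/M$, a version of our transposition theorem with several logarithmic factors can be deduced from these results. We allow general weights, cover every rate of decay, and identify the error with a single singular value of nearly the same index.

We borrow several tools from this literature. The use of weighted singular values together with restricted invertibility comes from \cite{MNT}. The random walk in Lemma~\ref{lem:walk} is a version of that of Lovett and Meka \cite{LM}. The idea of walking along small singular directions appears in \cite{La}.

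\subsection{Outline of the paper}\label{sec:outline}

Section~\ref{sec:kernels} contains the definitions. The main theorems are stated in Section~\ref{sec:main} and applied to two families of kernels in Section~\ref{sec:appl}. All proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:concl} contains closing remarks and is followed by a list of symbols.

\section{Kernels and their singular values}\label{sec:kernels}

We fix the notation in Section~\ref{sec:basic}. The two quantities to be compared are defined in Sections~\ref{sec:degree} and~\ref{sec:sing}. Section~\ref{sec:complexity} describes the condition needed in the uniform norm.

\subsection{Basic concepts}\label{sec:basic}

Let $\XX$, $\YY$ be nonempty sets and $G:\XX\times\YY\to[-1,1]$. We write $g_y=G(\cdot,y)$ and $G^T(y,x)=G(x,y)$. Throughout, $2\le p\le\infty$, and $\|F\|_\infty=\sup_x|F(x)|$. When $p<\infty$, we assume that $\XX$ carries a probability measure $\mu^*$ for which every $g_y$ is measurable, and $\|\cdot\|_p$ is the norm of $L^p(\mu^*)$. The $\ell^p$ norm of a vector is denoted by $|\cdot|_p$. In the quantities defined below, the subscript $p$ is omitted when $p=\infty$.

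\medskip\noindent\textbf{The constant convention.} \emph{The letter $C$ denotes absolute constants, not always the same. The constants implied by $\ls$, $\gs$, $\sim$ and $O$ may depend on the kernel and the other fixed parameters, but not on $M$, the target function, or the measures $\mu,\nu$ below.}

\subsection{Degree of approximation}\label{sec:degree}

The \emph{native ball} $\BB_p(G)$ is the closure, in the norm $\|\cdot\|_p$, of the set of finite networks $\sum a_jg_{y_j}$ with $|a|_1\le1$. It contains every Bochner integral $\int g_y\,d\tau(y)$ for which $\tau$ has total variation at most $1$.

\begin{definition}
For an integer $M\ge1$, the \emph{discretization error} is
\begin{equation}\label{eq:cE}
\cE_{M,p}(G)=\sup_{n,\ y_1,\dots,y_n,\ |a|_1\le1}\ \inf_b\ \Big\|\sum_{j=1}^n(a_j-b_j)g_{y_j}\Big\|_p ,
\end{equation}
where the $y_j$ are distinct, $|b|_1\le1$, and $b$ has at most $M$ nonzero entries. For $R\ge1$, the \emph{degree of approximation with free centers} is
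\[
E_{M,p}(G;R)=\sup_{f\in\BB_p(G)}\ \inf_{y_1,\dots,y_M\in\YY,\ |b|_1\le R}\ \Big\|f-\sum_{j=1}^Mb_jg_{y_j}\Big\|_p .
\]
\end{definition}

Clearly,
\begin{equation}\label{eq:free}
E_{M,p}(G;R)\le E_{M,p}(G;1)\le\cE_{M,p}(G).
\end{equation}

\subsection{Extremal singular values}\label{sec:sing}

For $p<\infty$, let $\cM_p$ be the set of measures $w\,d\mu^*$ with $w\ge0$ and $\|w\|_{p/(p-2)}\le1$. Let $\cM_\infty$ be the set of finitely supported probability measures on $\XX$. Each $\cM_p$ is convex, its members have mass at most $1$, and
\begin{equation}\label{eq:norm}
\|F\|_p^2=\sup_{\mu\in\cM_p}\int F^2\,d\mu .
\end{equation}
Let $s_1(\mu,\nu)\ge s_2(\mu,\nu)\ge\cdots$ be the singular values, padded with zeros, of the operator
\[
L^2(\nu)\to L^2(\mu),\qquad h\mapsto\int G(\cdot,y)h(y)\,d\nu(y).
\]

\begin{definition}
The \emph{extremal singular values} of $G$ are
\[
s^*_{k,p}=s^*_{k,p}(G)=\sup_{\mu\in\cM_p}\ \sup_\nu\ s_k(\mu,\nu),
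\]
where $\nu$ runs over the finitely supported probability measures on $\YY$.
\end{definition}

These numbers are a concrete form of the Hilbert numbers of operator theory (cf.\ \cite{Ul}), although we will not use this fact. They are at most $1$, and $s_k^*(G)=s_k^*(G^T)$. For $p=2$ it suffices to take $\mu=\mu^*$. Taking $\nu$ uniform on distinct points $y_1,\dots,y_m$, we see that for every $\mu\in\cM_p$,
\begin{equation}\label{eq:gram}
\Big[\int g_{y_i}g_{y_j}\,d\mu\Big]_{i,j=1}^m\ \text{ has at most $k-1$ eigenvalues greater than }m(s^*_{k,p})^2 .
\end{equation}
If $G$ is continuous on a product of compact metric spaces, the finitely supported measures may be replaced by all Borel probability measures. Indeed, moving the mass of each cell of a fine partition to one of its points changes the singular values by at most the oscillation of $G$ on the cells.

\subsection{Kernels of finite complexity}\label{sec:complexity}

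\begin{definition}\label{def:V}
Let $V\ge1$. The kernel $G$ has \emph{complexity at most $V$} if the following holds for all $n\ge1$, $y_1,\dots,y_n\in\YY$ and $0<\delta\le1$. There is a set $\XX'\subset\XX$ of at most $(2n/\delta)^V$ points such that, for each $x\in\XX$, some $x'\in\XX'$ satisfies
\[
\max_j|G(x,y_j)-G(x',y_j)|\le\delta .
\]
We call $G$ \emph{tame} if both $G$ and $G^T$ have finite complexity.
\end{definition}

\begin{example}\label{ex:holder}
Let $\XX$ lie in the unit ball of $\RR^q$ and $|G(x,y)-G(x',y)|\le L|x-x'|_2^\alpha$, where $L\ge1$ and $0<\alpha\le1$. A net of radius $(\delta/L)^{1/\alpha}$ shows that we may take $V=(q/\alpha)\log_2(3L)$. In the same way, a H\"older continuous kernel on a product of two compact data spaces in the sense of \cite{M23} is tame.
\end{example}

\begin{example}
If the class $\{G(x,\cdot):x\in\XX\}$ has pseudo-dimension at most $D\ge 1$, we may take $V=CD$ by \cite[Theorem~12.2]{AB}. Thus $\sigma(w\cdot x+b)$ is tame for every monotone $\sigma:\RR\to[-1,1]$, with no bound on $x$, $w$ or $b$.
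\end{example}

\section{Main results}\label{sec:main}

Our main theorem compares the discretization error with the extremal singular values.

\begin{theorem}\label{thm:main}
Let $1\le k\le M<n$ be integers.\\
{\rm (a)} For $2\le p\le\infty$,
\[
\cE_{M,p}(G)\ \ge\ \frac17\Big(1-\frac Mn\Big)^{3/2}s^*_{n,p}(G).
\]
This remains true if the restriction $|b|_1\le1$ is dropped from \eqref{eq:cE}.\\
{\rm (b)} For $2\le p<\infty$,
\[
\cE_{M,p}(G)\ \le\ C\sqrt p\ \frac{M}{M-k+1}\ s^*_{k,p}(G).
\]
{\rm (c)} If $G$ has complexity at most $V$, $0<t\le1$ and $s_k^*(G)\le t$, then
\[
\cE_M(G)\ \le\ C\,\frac{M}{M-k+1}\ t\,\sqrt{V\log(2k/t)} .
\]
\end{theorem}

In particular, for every kernel and every $p<\infty$,
\[
s^*_{2M,p}\le C\,\cE_{M,p},\qquad \cE_{2M,p}\le C\sqrt p\ s^*_{M,p}.
\]
The choice $k=M$, $n=M+1$ loses only a power of $M$, and is the useful one when the decay is exponential.

Since $s_k^*$ is unchanged by transposition, we obtain the following theorem.

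\begin{theorem}\label{thm:transpose}
Let $G$ have complexity at most $V$, and let $0<\varepsilon,\eta\le1$. If $\cE_M(G^T)\le\varepsilon$, then
\[
\cE_{\lceil(1+\eta)M\rceil}(G)\le C\eta^{-5/2}\,\varepsilon\sqrt{V\log(2M/\varepsilon)} .
\]
\end{theorem}

\begin{remark}
The number $s_k^*$ is the supremum of $s^*_{k,2}$ over finitely supported $\mu^*$. Therefore the conclusion of Theorem~\ref{thm:transpose} also holds, with the same proof, if $\cE_{M,2}(G)\le\varepsilon$ for every such $\mu^*$. An $L^2$ estimate that is independent of the input distribution thus yields a uniform estimate automatically.
\end{remark}

The next theorem shows that free centers and polynomially large coefficients do not change the rate. It also connects the rate with the capacity of the networks to fit data. Let $\mathfrak m_M(G)$ be the supremum of the numbers $t\ge0$ for which there are $x_1,\dots,x_M\in\XX$ with
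\[
[-t,t]^M\subset\overline{\{(f(x_1),\dots,f(x_M)):f\in\BB(G)\}} .
\]
We write $u_M=\widetilde O(M^{-s})$ if $u_M=O(M^{-s}(\log M)^b)$ for some $b\ge0$.

\begin{theorem}\label{thm:equiv}
Let $G$ be tame and $s>0$. The following statements are equivalent to each other, and to the same statements for $G^T$.\\
{\rm (a)} $E_M(G;M^A)=\widetilde O(M^{-s})$ for some $A\ge0$.\\
{\rm (b)} $\cE_M(G)=\widetilde O(M^{-s})$.\\
{\rm (c)} $s_M^*(G)=\widetilde O(M^{-s})$.\\
{\rm (d)} $\Delta_M(G)=\widetilde O(M^{-s})$.\\
{\rm (e)} $\mathfrak m_M(G)=\widetilde O(M^{-s})$.
\end{theorem}

\begin{remark}
Let $G_1$, $G_2$ be H\"older continuous kernels on products of compact data spaces, and let
\[
G(x,z)=\int G_1(x,y)G_2(y,z)\,d\pi(y)
\]
for a probability measure $\pi$. The multiplicative inequality for singular values gives $s^*_{2k-1}(G)\le s_k^*(G_1)s_k^*(G_2)$. So if $G_1$ and $G_2$ satisfy (a) with exponents $s'$ and $s''$, then $G$ satisfies it with exponent $s'+s''$. The exponents add under transfer through an intermediate domain.
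\end{remark}

The logarithm in Theorems~\ref{thm:main}(c) and~\ref{thm:transpose} is necessary, and so is the supremum over measures.

\begin{theorem}\label{thm:sharp}
For each $s>1/2$ there is a H\"older continuous kernel on $[0,1]^2$ such that, for $M\ge2$,
\[
s_M^*(G)\sim\cE_M(G^T)\sim M^{-s},\qquad \cE_M(G)\sim M^{-s}\sqrt{\log M}.
\]
Its $M$-th singular value with respect to Lebesgue measure is $O(M^{-s-1})$.
\end{theorem}

\begin{remark}
The condition of finite complexity cannot be dropped either. Let $\XX$ be the set of $1$-Lipschitz functions $u:[0,1]\to[-1,1]$, let $\YY=[0,1]$, and let $G(u,y)=u(y)$. This kernel is uniformly within $1/k$ of one of rank $k$, so $s^*_{2k}\le k^{-3/2}$. On the other hand, $\cE_M(G)\ge1/(4M)$. To see this, take equal weights at the $2M$ centers $j/(2M)$, and let $u$ be the distance to the set of retained centers.
\end{remark}

Finally, suppose that every function in a class $W$ is within $\varepsilon$ of $R\,\BB_2(G)$. The two step method then gives the error $\varepsilon+R\,\cE_{M,2}(G)$, with centers that depend on the target. If $W$ is a Hilbert ball, for example a Sobolev ball in $H^\gamma$, this dependence can be removed.

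\begin{theorem}\label{thm:prefab}
Let $W$ be the unit ball of a Hilbert space continuously embedded in $L^2(\mu^*)$, and let $\dist_{L^2}(f,R\,\BB_2(G))\le\varepsilon$ for all $f\in W$. Suppose that $N$ of the functions $g_y$ form a $\delta$-net for $\{g_y:y\in\YY\}$ in $L^2(\mu^*)$. Then for each $M\ge1$ there are at most $CM$ centers $y_j$ such that the orthogonal projection $\mathcal P$ onto $\operatorname{span}\{g_{y_j}\}$ satisfies
\[
\sup_{f\in W}\|f-\mathcal Pf\|_2\le C\Big(\varepsilon+R\delta+R\sqrt{\log(2N)}\ \cE_{M,2}(G)\Big).
\]
\end{theorem}

If $G$ is H\"older continuous in $y$ on a compact data space, then $\log(2N)\ls\log(2/\delta)$. With $\delta$ a negative power of $M$, fixing the centers costs a factor $\sqrt{\log M}$.

\section{SVD kernels and ReLU$^r$ networks}\label{sec:appl}

We estimate the extremal singular values for two families of kernels.

First, let $\XX$ be a compact data space with exponent $q$ \cite[Definition~2.1]{M23}. We need only that $\XX$ is a compact metric space with continuous functions $\phi_k$, orthonormal in $L^2(\mu^*)$, and frequencies $0=\lambda_0\le\lambda_1\le\cdots$, such that $\sum_{\lambda_k<n}\phi_k(x)^2\ls n^q$ for $n\ge1$. Let $\Pi_n=\operatorname{span}\{\phi_k:\lambda_k<n\}$. The Sobolev class $W_{p;\gamma}$ has the norm
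\[
\|f\|_{W_{p;\gamma}}=\|f\|_p+\sup_{j\ge0}2^{j\gamma}\dist_{L^p}(f,\Pi_{2^j}).
\]
Let $\YY$ be a compact metric space with a Borel probability measure $\nu^*$ and continuous orthonormal functions $\psi_k$.

\begin{theorem}\label{thm:svd}
Assume that $\#\{k:\lambda_k<n\}\sim n^q$ and $\sum_{\lambda_k<n}\psi_k(y)^2\ls n^q$ for $n\ge1$. Let $\beta>q$ and
\[
G(x,y)=\sum_k\frac{\phi_k(x)\psi_k(y)}{\Lambda_k},\qquad|\Lambda_k|\sim(1+\lambda_k)^\beta,
\]
normalized so that $|G|\le1$. For $2\le p<\infty$ we have $\cE_{M,p}(G)\sim M^{-\beta/q}$, and for $0<\gamma<\beta$,
\begin{equation}\label{eq:sob}
\inf_{b_j,\,y_j}\Big\|f-\sum_{j=1}^Mb_jg_{y_j}\Big\|_p\ls M^{-\gamma/q}\|f\|_{W_{p;\gamma}} .
\end{equation}
If $G$ has finite complexity, both upper bounds hold for $p=\infty$, $M\ge2$, with an extra factor $\sqrt{\log M}$.
\end{theorem}

\begin{remark}
The signs of the $\Lambda_k$ are arbitrary. The theorem covers twisted zonal functions, where $\psi_k$ is a rotation of $\phi_k$. In this setting, \cite[Theorem~3.2]{M23} gives $(\log M/M)^{\gamma/(q+2\beta)}$ in \eqref{eq:sob}.
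\end{remark}

For our second family, the rate is at least that given by the smaller of the two dimensions.

\begin{theorem}\label{thm:relu}
Let $q,d\ge2$ and $r\ge1$ be integers, and let $P$ be a polynomial with $|P|\le1$ on $\XX\times\YY=[0,1]^q\times[0,1]^d$. Put
\[
G=\max(P,0)^r,\qquad s=\frac12+\frac{2r+1}{2\min(q,d)} .
\]
Then $\cE_{M,p}(G)\ls M^{-s}$ for $2\le p<\infty$ and every Borel probability measure $\mu^*$. Moreover, $\cE_M(G)\ls M^{-s}\sqrt{\log M}$ for $M\ge2$.
\end{theorem}

\begin{remark}
Nothing is assumed about the zero set of $P$. For $d>q$, this family includes the ordinary ReLU$^r$ networks. For those the exponent is known to be optimal \cite{SX}, and the logarithm can be removed \cite{Si}.
\end{remark}

\section{Proofs}\label{sec:proofs}

Lemma~\ref{lem:ri} produces centers that are far from linearly dependent, which gives the lower bounds. For the upper bounds, we remove centers in stages. Lemmas~\ref{lem:walk} and~\ref{lem:step} perform one stage, and Lemma~\ref{lem:tail} shows that the errors of the early stages are summable.

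\begin{lemma}\label{lem:ri}
Let $0<t<s^*_{n,p}$.\\
{\rm (a)} For $1\le m<n$ there are $y_1,\dots,y_m$ with $\|\sum b_jg_{y_j}\|_p\ge(\sqrt n-\sqrt m)\,t\,|b|_2$ for all $b\in\RR^m$.\\
{\rm (b)} There are $y_1,\dots,y_n$ with $\|\sum b_jg_{y_j}\|_p\ge t\,|b|_\infty$ for all $b\in\RR^n$.
\end{lemma}

\begin{proof}
Choose $\mu,\nu$ with $s_n(\mu,\nu)>t$. By continuity we may assume that $\nu$ has rational weights, so that it is the uniform measure on a list $y_1,\dots,y_L$ with repetitions. The operator $b\mapsto L^{-1/2}\sum b_ig_{y_i}$ from $\RR^L$ to $L^2(\mu)$ has the singular values $s_j(\mu,\nu)$. Form the $n\times L$ matrix whose rows are its first $n$ right singular vectors, and let $u_1,\dots,u_L\in\RR^n$ be the columns. Then $\sum u_iu_i^T=I$, and by \eqref{eq:norm},
\begin{equation}\label{eq:iso}
\Big\|\sum b_ig_{y_i}\Big\|_p\ge t\sqrt L\,\Big|\sum b_iu_i\Big|_2,\qquad b\in\RR^L.
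\end{equation}
The restricted invertibility theorem of Spielman and Srivastava \cite{SS} states that if $\sum_{i=1}^Lu_iu_i^T=I$ in $\RR^n$ and $m<n$, then some set $J$ of $m$ indices satisfies
\[
\Big|\sum_{i\in J}b_iu_i\Big|_2\ge(\sqrt n-\sqrt m)L^{-1/2}|b|_2,\qquad b\in\RR^J .
\]
This proves (a).

For (b), choose a set $J$ of $n$ indices that maximizes $|\det(u_i)_{i\in J}|$. Fix $j\in J$, and let $e$ be a unit vector orthogonal to $u_i$ for all $i\in J\setminus\{j\}$. By maximality, $|u_j\cdot e|=\max_i|u_i\cdot e|$. This is at least $L^{-1/2}$, because $\sum_i(u_i\cdot e)^2=1$. Hence $|\sum_{i\in J}b_iu_i|_2\ge L^{-1/2}|b_j|$, and \eqref{eq:iso} gives (b).
\end{proof}

The next lemma is of the same type as the inequalities between approximation numbers and Hilbert numbers in \cite{Ul}. We give a direct proof by the maximal volume method.

\begin{lemma}\label{lem:tail}
For $k\ge1$, $\mu\in\cM_p$ and every finitely supported probability measure $\nu$,
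\begin{equation}\label{eq:tail}
\sum_{j\ge2k}s_j(\mu,\nu)^2\le4k\,(s^*_{k,p})^2 .
\end{equation}
Consequently, $s^*_{j,p}\le\sqrt{8k/j}\ s^*_{k,p}$ for $j\ge k$.
\end{lemma}

\begin{proof}
Write $s=s^*_{k,p}$ and let $\theta>2\sqrt k\,s$. All distances are taken in $L^2(\mu)$. For a subset $J$ of the support of $\nu$, let $\Gamma_J$ be the Gram matrix of $\{g_y:y\in J\}$, with $\det\Gamma_\emptyset=1$. Choose $J$ to maximize $\theta^{-2|J|}\det\Gamma_J$.

Adding a vector multiplies a Gram determinant by the squared distance of that vector from the previous span. Hence every $g_y$ with $y$ in the support of $\nu$ is within $\theta$ of $\operatorname{span}\{g_z:z\in J\}$. For the same reason, each $g_y$, $y\in J$, has distance at least $\theta$ from the span of the others.

Suppose that $J$ contains a set $J'$ of $2k$ points. The diagonal entries of $\Gamma_{J'}^{-1}$ are the reciprocal squared distances of each vector from the span of the others. So $\tr\Gamma_{J'}^{-1}\le2k/\theta^2$. By \eqref{eq:gram}, at least $k$ eigenvalues of $\Gamma_{J'}$ are at most $2ks^2<\theta^2/2$. So $\tr\Gamma_{J'}^{-1}>2k/\theta^2$, a contradiction.

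Thus $|J|\le2k-1$, and the operator is within $\theta$ of one of rank at most $2k-1$ in the Hilbert--Schmidt norm. Letting $\theta$ decrease gives \eqref{eq:tail}. For $j\ge4k$ we deduce $(j/2)s_j(\mu,\nu)^2\le4ks^2$. For $k\le j<4k$ the last assertion follows from monotonicity.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $Q$ be a symmetric $m\times m$ matrix with $0\preceq Q\preceq I$ and $\tr Q=\ell>0$. There is a random vector $z\in[-1,1]^m$, lying in the range of $Q$, with the following properties. With probability at least $1/2$, at least $\ell/2$ of its coordinates equal $\pm1$. Moreover,
\begin{equation}\label{eq:subg}
\EE\exp(z\cdot v)\le\exp\Big(\frac{2m}{\ell}\,v^TQv\Big),\qquad v\in\RR^m .
\end{equation}
\end{lemma}

\begin{proof}
Let $B_u$, $u\ge0$, be a standard Brownian motion in $\RR^m$. Put $Z_0=0$ and $dZ_u=Q^{1/2}P_u\,dB_u$, where $P_u$ is defined as follows. An index $j$ is called frozen once the $j$-th coordinate of $Z$ has reached $\pm1$, and $P_u$ is the orthogonal projection onto the orthogonal complement of $\{Q^{1/2}e_j:j\text{ frozen}\}$. The projection changes at most $m$ times, so the process is defined successively between finitely many stopping times. Frozen coordinates do not move. Hence $Z$ is a continuous martingale that stays in the cube and in the range of $Q$.

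Let $\tau$ be the first time at which at least $\ell/2$ indices are frozen. Put $T=4m/\ell$ and $z=Z_{\min(\tau,T)}$. For $u<\tau$, the projection $I-P_u$ has rank less than $\ell/2$, so $\tr(QP_u)\ge\ell/2$. By the It\^o isometry,
\[
m\ge\EE|z|_2^2=\EE\int_0^{\min(\tau,T)}\tr(QP_u)\,du\ge\frac{\ell T}2\,\mathsf{Prob}(\tau>T).
\]
So $\mathsf{Prob}(\tau\le T)\ge1/2$. The martingale $Z_u\cdot v$ has quadratic variation at most $T\,v^TQv$ up to time $T$, and the exponential supermartingale inequality gives \eqref{eq:subg}.
\end{proof}

\begin{lemma}\label{lem:step}
Let $y_1,\dots,y_n$ be distinct, let $a\in\RR^n$ have nonzero entries with $|a|_1\le1$, and let $1\le k<n$. Put $r=n-k$. There is $a'\in\RR^n$, with $|a'|_1=|a|_1$ and at most $n-r/8$ nonzero entries, such that $F=\sum(a_j'-a_j)g_{y_j}$ satisfies
\begin{equation}\label{eq:stepp}
\|F\|_p\le C\sqrt p\ \frac nr\,s^*_{k,p}\qquad\text{if }p<\infty .
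\end{equation}
If $p=\infty$, $G$ has complexity at most $V$ and $0<\delta\le1$, the same holds with
\begin{equation}\label{eq:stepinf}
\|F\|_\infty\le C\sqrt{V\log(2n/\delta)}\ \frac nr\,s^*_k+\delta .
\end{equation}
\end{lemma}

\begin{proof}
Write $s=s^*_{k,p}$, $\ell=\lceil r/2\rceil$ and $m=k+\ell\le n$. Order the terms so that $|a_1|\le\dots\le|a_n|$. For $j\le m$ we then have $|a_j|\le1/(n-m+1)\le2/r$. Put
\[
v(x)=\big(a_jG(x,y_j)\big)_{j=1}^m,\qquad\omega=(|a_j|)_{j=1}^m,\qquad A_\mu=\int vv^T\,d\mu .
\]
Let $\mathcal Q$ be the compact convex set of symmetric matrices $Q$ with $0\preceq Q\preceq I$, $\tr Q=\ell$ and $Q\omega=0$.

Fix $\mu\in\cM_p$. By \eqref{eq:gram}, there is a subspace of $\RR^m$ of dimension $m-k+1=\ell+1$ on which $\|\sum b_jg_{y_j}\|_{L^2(\mu)}^2\le ms^2|b|_2^2$. Substitute $b_j=a_jz_j$ and impose the condition $z\cdot\omega=0$. We obtain an $\ell$-dimensional subspace of $\omega^\perp$ on which $z^TA_\mu z\le m(2s/r)^2|z|_2^2$. The orthogonal projection onto this subspace belongs to $\mathcal Q$. Hence
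\[
\sup_{\mu\in\cM_p}\ \min_{Q\in\mathcal Q}\tr(QA_\mu)\le\ell m(2s/r)^2 .
\]
The set $\{A_\mu:\mu\in\cM_p\}$ is convex. By the minimax theorem, a single $Q\in\mathcal Q$ satisfies this bound for all $\mu$. In view of \eqref{eq:norm}, the function $\varsigma(x)=\big((4m/\ell)\,v(x)^TQv(x)\big)^{1/2}$ satisfies
\[
\|\varsigma\|_p\le4ms/r\le4ns/r .
\]

Let $z$ be given by Lemma~\ref{lem:walk} for this $Q$. By \eqref{eq:subg}, $z\cdot v(x)$ is subgaussian with parameter $\varsigma(x)$. If $p<\infty$, the moment estimate for subgaussian variables and Fubini's theorem give
\[
\EE\|z\cdot v\|_p\le C\sqrt p\,\|\varsigma\|_p .
\]
If $p=\infty$, let $\XX'$ be as in Definition~\ref{def:V}. Since $\sum|a_jz_j|\le1$,
\[
\|z\cdot v\|_\infty\le\max_{x\in\XX'}|z\cdot v(x)|+\delta,\qquad
\EE\max_{x\in\XX'}|z\cdot v(x)|\le C\sqrt{V\log(2n/\delta)}\,\|\varsigma\|_\infty .
\]
In either case, the random variable under the expectation is at most four times its bound with probability at least $3/4$. So we may fix a value of $z$ for which this holds and which has at least $\ell/2$ coordinates equal to $\pm1$. After replacing $z$ by $-z$ if necessary, at least $\ell/4\ge r/8$ coordinates equal $-1$.

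Put $a_j'=a_j(1+z_j)$ for $j\le m$, and $a_j'=a_j$ otherwise. Then $F=z\cdot v$, at least $r/8$ entries of $a'$ vanish, and $|a'|_1=|a|_1+z\cdot\omega=|a|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $0<t<s^*_{n,p}$. If $n=M+1$, take the centers of Lemma~\ref{lem:ri}(b) and $a_j=1/n$. Every admissible $b$ has a zero entry, so the error is at least $t/n\ge(1-M/n)^{3/2}t$.

If $n\ge M+2$, put $m=\lfloor(n+M)/2\rfloor$. Then $m-M\ge(n-M)/3$ and $\sqrt n-\sqrt m\ge(n-M)/(4\sqrt n)$. Take the centers of Lemma~\ref{lem:ri}(a) and $a_j=1/m$. If $b$ has at most $M$ nonzero entries, then $|a-b|_2\ge\sqrt{m-M}/m$. So the error is at least
\[
(\sqrt n-\sqrt m)\frac{\sqrt{m-M}}{m}\,t\ge\frac1{4\sqrt3}\Big(1-\frac Mn\Big)^{3/2}t .
\]
This proves (a).

(b), (c) Start from any finite network with $|a|_1\le1$. From now on, $n$ denotes the current number of nonzero terms. We apply Lemma~\ref{lem:step} repeatedly until $n\le M$. Put $K=\sqrt p\,s^*_{k,p}$ in case (b), and $K=t\sqrt{V\log(2k/t)}$ in case (c).

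While $n\ge2k$, we use the lemma with $\lfloor n/2\rfloor$ in place of $k$, and in case (c) with $\delta=t\sqrt{k/n}$. By Lemma~\ref{lem:tail}, $s^*_{\lfloor n/2\rfloor,p}\le C\sqrt{k/n}\,s^*_{k,p}$. Also, $\log(2n/\delta)=\log(2k/t)+\frac32\log(n/k)$. So in both cases the error of the step is at most
\[
C\sqrt{k/n}\,\big(1+\sqrt{\log(n/k)}\big)K\le C(k/n)^{1/4}K .
\]
Each step multiplies $n$ by at most $15/16$. Hence these errors add up to at most $CK$.

While $M<n<2k$, we use the lemma with $k$ itself, and in case (c) with $\delta=t$. The error of the step is at most $CkK/r$, where $r=n-k\ge M-k+1$. Each step multiplies $r$ by at most $7/8$. Hence these errors add up to at most $CkK/(M-k+1)$.

The $\ell^1$ norm of the coefficients never changes, and no new centers appear. Since $1+k/(M-k+1)\le2M/(M-k+1)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transpose}]
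Let $k=\lceil(1+\eta/2)M\rceil$ and $M'=\lceil(1+\eta)M\rceil$. Then $M<k\le M'\le2M$, $1-M/k\ge\eta/3$ and $M'-k+1\ge\eta M/2$. Theorem~\ref{thm:main}(a) for $G^T$ gives
\[
s_k^*(G)=s_k^*(G^T)\le t:=\min\big(1,\ 7(3/\eta)^{3/2}\varepsilon\big).
\]
Now apply Theorem~\ref{thm:main}(c) with $M'$ in place of $M$, and note that $t\ge\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Statement (c) is unchanged by transposition, so it suffices to prove the equivalences for $G$. Theorem~\ref{thm:main}(c), with $k=\lceil M/2\rceil$ and $t=\max(s_k^*,k^{-s})$, shows that (c) implies (b). By \eqref{eq:free}, (b) implies (a).

\emph{(a) implies (e).} Let $G^T$ have complexity at most $V$. For large $k$, put
\[
M=\lfloor k/(\log k)^2\rfloor,\qquad R=M^A,\qquad t=\max\big(k^{-s},\,5E_M(G;R)\big).
\]
By (a), $t=\widetilde O(k^{-s})$. We claim that $\mathfrak m_k\le t$.

Suppose not. Then $t<1$, and there are $x_1,\dots,x_k$ with the following property. Each vertex of $[-t,t]^k$ is within $t/4$, in $|\cdot|_\infty$, of the vector of values at these points of an $M$-term network with $|b|_1\le R$. Move each center to a net given by Definition~\ref{def:V} for $G^T$, with $\delta=t/(4R)$. Then round each coefficient toward zero to a multiple of $t/(4M)$. Each of these two operations changes the values by at most $t/4$. Distinct vertices are $2t$ apart, so they give distinct rounded networks. Therefore
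\[
2^k\le\big\{(8kR/t)^V(1+8RM/t)\big\}^M=\exp\big(O(M\log k)\big),
\]
which is false for large $k$.

\emph{(e) implies (c).} Let $0<t<s^*_{4k}$. Lemma~\ref{lem:ri}(a) for $G^T$, with $n=4k$ and $m=k$, gives points $x_1,\dots,x_k$ such that
\[
\sup_y\Big|\sum_ib_iG(x_i,y)\Big|\ge t\sqrt k\,|b|_2\ge t|b|_1,\qquad b\in\RR^k .
\]
The left side is the support function of the convex set $\{(f(x_i))_i:f\in\BB(G)\}$. The right side is that of $[-t,t]^k$. Hence $\mathfrak m_k\ge s^*_{4k}$.

\emph{(c) is equivalent to (d).} For the uniform measures on $k$ distinct points $x_i$ and $k$ distinct points $y_j$, the matrix of the operator is $k^{-1}[G(x_i,y_j)]$. So $\Delta_k^k\le s_1^*\cdots s_k^*$, and (c) implies (d).

For general finitely supported measures, the matrix is $[\sqrt{\mu_i}\,G(x_i,y_j)\sqrt{\nu_j}]$. By the Cauchy--Binet formula, $(s_1\cdots s_k)^2$ is at most the sum of the squares of its $k\times k$ minors. Since $\sum_{|I|=k}\prod_{i\in I}\mu_i\le1/k!$, and likewise for $\nu$, this sum is at most $(k\Delta_k)^{2k}/(k!)^2$. Hence $s_k^*\le e\Delta_k$, and (d) implies (c).
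\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $j\ge1$, put $n_j=j2^j$ and $\delta_j=n_j^{1/2-s}$. Let $\mathbb F$ be the field with $2^j$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. We define a $32^j\times n_j$ matrix $B_j$. Its rows are indexed by pairs $(h,\epsilon)$, where $h$ is a polynomial of degree at most $3$ over $\mathbb F$ and $\epsilon\in\{\pm1\}^j$. Its columns are indexed by $(i,l)\in\mathbb F\times\{1,\dots,j\}$, and its entries are $\epsilon_l\chi(h(i))$.

For uniformly random $h$, the signs $\chi(h(i))$ are unbiased and four-wise independent. So the columns of $B_j$ are orthogonal. Also, $S=\sum c_i\chi(h(i))$ satisfies $\EE S^2=|c|_2^2$ and $\EE S^4\le3|c|_2^4$, whence $\EE|S|\ge|c|_2/\sqrt3$ by H\"older's inequality. Therefore
\begin{equation}\label{eq:Bj}
|B_jb|_\infty=\max_h\sum_l\Big|\sum_ib_{i,l}\chi(h(i))\Big|\ge\frac1{\sqrt3}\sum_l|b_{\cdot,l}|_2\ge\sqrt{\frac j{3n_j}}\ |b|_1 .
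\end{equation}

To each row $\rho$ of each $B_j$, assign a tent function $u_{j,\rho}$ of height $1$ on a subinterval of $[0,1]$ of length $64^{-j}$. These intervals can be chosen with disjoint interiors, since $\sum_j32^j64^{-j}=1$. Assign tents $v_{j,\kappa}$ to the columns in the same way, and put
\[
G(x,y)=\sum_{j\ge1}\delta_j\sum_{\rho,\kappa}B_j(\rho,\kappa)\,u_{j,\rho}(x)\,v_{j,\kappa}(y).
\]
The $j$-th block is bounded by $\delta_j$ and has Lipschitz constant $O(64^j\delta_j)$. So $|G|\le1$, and $G$ is H\"older continuous of every order $\alpha\le1$ with $6\alpha<s-1/2$. The first $j$ blocks have total rank at most $2n_j$. For Lebesgue measure, the remaining blocks have squared Hilbert--Schmidt norm at most $\sum_{i>j}\delta_i^2n_i64^{-i}\ls n_j^{-2s-2}$. This proves the last assertion of the theorem.

\emph{Lower bounds.} Let $j$ be the least index with $n_j\ge2M$, so that $n_j\le8M$. Take equal weights at the peaks of the tents $v_{j,\kappa}$. By \eqref{eq:Bj},
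\[
\cE_M(G)\ge\tfrac12\delta_j\sqrt{j/(3n_j)}\gs M^{-s}\sqrt{\log M}.
\]
The uniform measures on the peaks give $s^*_{n_j}\ge\delta_j/\sqrt{n_j}=n_j^{-s}$, by orthogonality of the columns. So $s_M^*\gs M^{-s}$, and Theorem~\ref{thm:main}(a) gives $\cE_M(G^T)\gs M^{-s}$.

\emph{Upper bounds.} It suffices to prove $\cE_M(G^T)\ls M^{-s}$, since parts (a) and (c) of Theorem~\ref{thm:main} then give the other two. We use \cite[Corollary~5]{RR}: for $1\le k\le n$, a convex combination of vectors in $[-1,1]^n$ is within $C\sqrt{\log(2n/k)/k}$, in $|\cdot|_\infty$, of an average of $k$ of these vectors, with repetitions allowed.

Each nonzero function $G(x,\cdot)$ belongs to one block $j$. It has norm at most $\delta_j$ in the span of the $v_{j,\kappa}$, which is isometric to $\ell_\infty^{n_j}$. Different blocks have disjoint supports, so it suffices to bound the error in each block. Given a network for $G^T$, absorb the signs of the coefficients into the functions, and let $m_j$ be the total weight in block $j$. Thus $\sum m_j\le1$.

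If $n_j\le M/8$, Carath\'eodory's theorem represents block $j$ exactly with $n_j+1$ of its terms and the same total weight. These blocks use at most $M/2$ terms in all.

If $n_j>M/8$, put $M_j=\lfloor m_jM/8\rfloor\le n_j$. When $M_j=0$, discard the block, with error at most $8\delta_j/M$. Otherwise $m_j\le16M_j/M$, and the quoted result gives $M_j$ terms with error at most
\[
C\delta_jM^{-1}\sqrt{M_j\log(2n_j/M_j)} .
\]
Let $\theta=\min(s-1/2,1/2)$. In both cases the error is $\ls n_j^{1/2-s+\theta}M^{-1/2-\theta}\ls M^{-s}$. These blocks use at most $M/8$ terms, and the total weight does not increase.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prefab}]
The first half of the proof follows the argument behind Maurey's extension theorem \cite{Mau}. Let $g_1,\dots,g_N$ be the net, and put $\varepsilon'=\varepsilon+R\delta$. For $h\in L^2(\mu^*)$, let $\|h\|_*=\sup_{f\in W}\langle f,h\rangle$. This is a Hilbertian seminorm, being the norm of the image of $h$ under the adjoint of the embedding. By hypothesis,
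\[
\|h\|_*\le R\max_i|\langle h,g_i\rangle|+\varepsilon'\|h\|_2 .
\]
Apply this to a finite sum $\sum_l\xi_lh_l$ with independent standard Gaussian variables $\xi_l$. Squaring and taking expectations, we obtain, with $A=CR^2\log(2N)$,
\[
\sum_l\|h_l\|_*^2\le A\max_i\sum_l\langle h_l,g_i\rangle^2+2\varepsilon'^2\sum_l\|h_l\|_2^2 .
\]
So the convex cone in $\RR^N$ generated by the vectors $\big(A\langle h,g_i\rangle^2+2\varepsilon'^2\|h\|_2^2-\|h\|_*^2\big)_{i=1}^N$ does not meet the open negative orthant. Separating the two sets gives a probability vector $\nu$ such that
\begin{equation}\label{eq:dom}
\|h\|_*^2\le A\sum_i\nu_i\langle h,g_i\rangle^2+2\varepsilon'^2\|h\|_2^2,\qquad h\in L^2(\mu^*).
\end{equation}

We now use \cite[Theorem~1]{DKU}. It states that if a separable reproducing kernel Hilbert space has finite trace in $L^2(\nu)$, and its embedding has singular values $s_j$, then its unit ball can be recovered linearly from $Cm$ function values with squared $L^2(\nu)$ error at most $m^{-1}\sum_{j>m}s_j^2$.

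Apply this with $m=4M$ to the ball $\{i\mapsto\langle h,g_i\rangle:\|h\|_2\le1\}$ of functions on $\{1,\dots,N\}$. Here $s_j=s_j(\mu^*,\nu)$. Take the sampling points as centers. If $\|h\|_2\le1$ and $\mathcal Ph=0$, then all samples vanish and the linear method returns zero. Hence, by Lemma~\ref{lem:tail} and Theorem~\ref{thm:main}(a),
\[
\sum_i\nu_i\langle h,g_i\rangle^2\le\frac1{4M}\sum_{j>4M}s_j^2\le2(s^*_{2M,2})^2\le C\,\cE_{M,2}(G)^2 .
\]
For $f\in W$, the norm $\|f-\mathcal Pf\|_2$ is at most the supremum of $\|h\|_*$ over these $h$. So \eqref{eq:dom} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svd}]
The series for $G$ converges uniformly, since $\beta>q$. Let $\mu,\nu$ have mass at most $1$. By the Schwarz inequality on each dyadic block, the terms with $\lambda_k\ge n$ define an operator of trace norm at most
\[
\sum_{\lambda_k\ge n}|\Lambda_k|^{-1}\|\phi_k\|_{L^2(\mu)}\|\psi_k\|_{L^2(\nu)}\ls\sum_{j\ge0}(2^jn)^{q-\beta}\ls n^{q-\beta}.
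\]
The other terms have rank $O(n^q)$. Choosing $n^q$ to be a small multiple of $M$ gives $s^*_{M,p}\ls M^{-\beta/q}$. Conversely, $s^*_{M,p}\ge s_M(\mu^*,\nu^*)\gs M^{-\beta/q}$. The assertions about $\cE_{M,p}$ now follow from Theorem~\ref{thm:main}.

If $P=\sum c_k\phi_k\in\Pi_{2^j}$, then $P=\int g_yh(y)\,d\nu^*(y)$ with $h=\sum c_k\Lambda_k\psi_k$, and
\[
\|h\|_{L^1(\nu^*)}\le\|h\|_{L^2(\nu^*)}\ls2^{j\beta}\|P\|_2\le2^{j\beta}\|P\|_p .
\]
Let $\|f\|_{W_{p;\gamma}}\le1$, and let $P_j$ be a best approximation to $f$ from $\Pi_{2^j}$. Applying the last estimate to $P_0$ and to the differences $P_j-P_{j-1}$ shows that $P_n\in R\,\BB_p(G)$ with $R\ls2^{n(\beta-\gamma)}$. By \eqref{eq:free}, the left side of \eqref{eq:sob} is $\ls2^{-n\gamma}(1+2^{n\beta}\cE_{M,p}(G))$. It remains to choose $n$ with $2^{nq}\sim M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
The kernel is Lipschitz continuous, and hence tame. By Theorem~\ref{thm:main} and the symmetry of the hypotheses, it suffices to prove
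\begin{equation}\label{eq:relusing}
s_k(\mu,\nu)\ls k^{-1/2-(2r+1)/(2q)}
\end{equation}
for all Borel probability measures $\mu,\nu$.

We use Haussler's packing lemma \cite{Ha} in the form given in \cite[Lemma~5.14]{Mat99}. Suppose that a family of sets has $O(m^q)$ traces on every set of $m$ points. Then, for any probability measure, a subfamily whose pairwise symmetric differences have measure greater than $\epsilon$ has $O(\epsilon^{-q})$ members. The statement for uniform measures on finite sets implies this one by sampling.

Let $\Omega$ be the disjoint union of $\YY$ and $[0,1]\times\{1,\dots,q\}$. Give it the average of $\nu$ and the uniform probability measure on the second part. For $x\in\XX$, put
\[
S_x=\{y:P(x,y)>0\}\cup\{(u,i):x_i>u\}\subset\Omega .
\]
The traces of these sets on $m$ points are determined by the signs of $m$ polynomials of bounded degree in $q$ variables. By Warren's theorem \cite{Wa} there are $O(m^q)$ of them. Hence, for $0<\epsilon\le1$, the cube $\XX$ can be partitioned into $O(\epsilon^{-q})$ Borel cells, each with an associated point $x'$, such that $S_x\triangle S_{x'}$ has measure at most $\epsilon$ for all $x$ in the cell. In particular, $|x-x'|_1\le2q\epsilon$.

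On each cell, put $G_0(x,y)=P(x,y)^r\,\mathbf 1_{\{P(x',y)>0\}}$. The kernel $G_0$ has rank $O(\epsilon^{-q})$. For fixed $x$, it differs from $G$ on a set of $\nu$-measure at most $2\epsilon$. On that set, $|P(x,y)|\le|P(x,y)-P(x',y)|\ls\epsilon$. So $G-G_0$ has Hilbert--Schmidt norm $O(\epsilon^{r+1/2})$. For large $k$, choose $\epsilon\sim k^{-1/q}$ so that the rank of $G_0$ is at most $k/2$. Then $s_k(\mu,\nu)\ls k^{-1/2}\epsilon^{r+1/2}$, which is \eqref{eq:relusing}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The singular value decomposition does govern approximation by non-symmetric networks, once the measures on the two domains are allowed to vary.
\begin{itemize}
\item The error in reducing a network to $M$ terms is equivalent to an extremal singular value of nearly the same index.
\item In the uniform norm, the equivalence costs the square root of a logarithm, and this is sharp.
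\item For tame kernels, the rate is the same with free centers, can be read off from determinants, and is unchanged by transposition.
\item On Hilbert balls, the $L^2$ estimates of the two step method are attained with fixed centers, up to a logarithmic factor.
\end{itemize}
We have not obtained a two-sided estimate for $1\le p<2$. We also do not know whether fixed centers attain the best $L^2$ exponent on a Sobolev ball when that exponent exceeds the one given by the two step method.

\section*{List of symbols}
\begin{tabular}{ll}
$g_y$, $G^T$ & Section $G(\cdot,y)$ and transposed kernel, Section~\ref{sec:basic}\\
$\BB_p(G)$ & Native ball, Section~\ref{sec:degree}\\
$\cE_{M,p}(G)$ & Discretization error, \eqref{eq:cE}\\
$E_{M,p}(G;R)$ & Degree of approximation with free centers, Section~\ref{sec:degree}\\
$\cM_p$ & Admissible measures on $\XX$, Section~\ref{sec:sing}\\
$s_k(\mu,\nu)$, $s^*_{k,p}$ & Singular values and extremal singular values, Section~\ref{sec:sing}\\
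$\Delta_M(G)$ & Normalized maximal determinant, \eqref{eq:Delta}\\
$\mathfrak m_M(G)$ & Largest size of data that can be fitted at $M$ points, Section~\ref{sec:main}\\
$V$ & Complexity, Definition~\ref{def:V}
\end{tabular}

\end{document}
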